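\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Reg}{\mathsf{Regret}_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\om}{\omega_{\psi_1}}
\newcommand{\Pdet}[1]{\Psi^{\det}_{#1}}
\newcommand{\PG}{\Psi^{\mathrm G}}
\newcommand{\PT}{\Psi^{\Theta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{First-Order Regret on Every Convex Body}
\author{Claude}
\date{Autonomous unpublished manuscript}

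\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization with nonnegative Lipschitz losses, with regret measured in terms of the loss $L_T^*$ of the best fixed action. For every compact convex domain in $\RR^d$ we determine, up to a universal constant, the smallest coefficient of $\sqrt{L_T^*}$ that a deterministic subgradient algorithm can guarantee. Our algorithm also has regret $O(\sqrt{WL_T^*}+W)$ for all horizons, where $W$ is at most $\sqrt{\log 2d}$ times the Gaussian width of the domain. On every domain this is within a polylogarithmic factor in $d$ of the minimax rate, even among randomized full-information algorithms. Up to constants it is never worse than the best previous general bound, due to Sakaue, and it can be polynomially better. On the Schatten $p$-ball of $m\times m$ matrices, for fixed $1<p<2$, it lowers the width from $m$ to the optimal $m^{3/2-1/p}$. The proof is a one-step stability argument for a regularized leader chosen among martingales.
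\end{abstract}

\section{Introduction}

A learner whose prediction reacts little to a new loss does almost as well as one that sees the loss in advance. If the reaction is small \emph{relative to the loss}, the regret scales with the loss $L_T^*$ of the best action and not with the horizon $T$. Abernethy, Jung, Lee, McMillan and Tewari \cite{ajlmt} obtained such stability from differential privacy. Their theorem on online convex optimization (OCO) \cite[Theorem 3.2]{ajlmt} concerns a domain of diameter $D$ in $\RR^d$ and $\beta$-Lipschitz losses in $[0,B]$ whose Hessians have rank at most one and norm at most $\gamma$. It gives the first-order rates
\[
\sqrt{L_T^*(\gamma D^2+\beta Dd)}\qquad\text{and}\qquad \sqrt{L_T^*\bigl(\gamma D^2+\beta D\sqrt{d\log(BT)}\bigr)} .
\]

The strongest successor of this theorem that we know of is due to Sakaue \cite{sakaue}. It makes no assumption on Hessians and gives regret $O(\sqrt{\beta\om L_T^*}+\beta\om)$, where $\om$ is the largest mean width of the domain under subexponential noise. Sakaue shows that this is optimal on $\ell_p$ balls, ellipsoids, boxes and the simplex.

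We show that $\om$ can be too large by a power of $d$, and we find the right dependence on the domain. Our contributions are the following.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \emph{A key lemma} that turns a midpoint inequality for a regularizer on martingales into a first-order bound (Lemma~\ref{lem:key}).
\item \emph{A horizon-free bound $O(\sqrt{\beta WL_T^*}+\beta W)$} with $W\le\min\{3\om,\ w\sqrt{\log 2d}\}$, where $w$ is the Gaussian width (Theorem~\ref{thm:main} and Proposition~\ref{prop:compare}).
\item \emph{The optimal coefficient of $\sqrt{L_T^*}$ on every domain and in every norm}, for deterministic subgradient algorithms (Theorems~\ref{thm:main} and~\ref{thm:exact}, Corollary~\ref{cor:norms}).
\item \emph{Near-optimality on every domain against all algorithms} (Theorem~\ref{thm:volume}), and a polynomial improvement that attains the minimax rate on Schatten $p$-balls for fixed $1<p<2$ (Corollary~\ref{cor:schatten}).
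\end{itemize}
These results concern regret only. We do not give an efficient implementation.

\section{Preliminaries}

We write $\|\cdot\|_2$ for the Euclidean norm and $[a]_+=\max\{a,0\}$. The letter $C$ denotes a universal constant, $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Proofs not given in the main text are in the appendix.

\subsection{Online learning}

The domain $\cX\subset\RR^d$ is compact and convex, with diameter $D>0$. The losses $\ell_t:\cX\to[0,\infty)$ are convex and $\beta$-Lipschitz. In round $t$ the learner plays $x_t\in\cX$. We set
\[
L_T^*=\min_{u\in\cX}\sum_{t=1}^T\ell_t(u),\qquad \Reg=\sum_{t=1}^T\ell_t(x_t)-L_T^* .
\]
A \emph{full-information} algorithm observes $\ell_t$. A \emph{subgradient} algorithm observes only some $g_t\in\partial\ell_t(x_t)$ with $\|g_t\|_2\le\beta$, chosen by the adversary. As in \cite{sakaue}, put
\[
r_t(u)=\ip{g_t}{x_t-u},\qquad N_T(u)=\sum_{t=1}^T[-r_t(u)]_+ .
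\]
Convexity gives $\ell_t(x_t)-\ell_t(u)\le r_t(u)$. Since the losses are nonnegative, a best action $u^*$ satisfies
\begin{equation}\label{eq:lin}
\Reg\le\sum_t r_t(u^*),\qquad N_T(u^*)\le L_T^* .
\end{equation}
In all proofs we rescale so that $\beta=1$.

\subsection{Trees and widths}

A \emph{tree} is a function $X:\{\pm1\}^n\to\cX$ of finitely many independent uniform signs $\xi_1,\dots,\xi_n$. Appending unused signs does not change the tree. Let $\EE_k$ denote expectation given $\xi_1,\dots,\xi_k$, and write
\[
M_k=\EE_kX,\qquad M_k-M_{k-1}=\xi_kv_k,\qquad Q_X=\sum_kv_kv_k^\top .
\]
The vector $v_k$ is \emph{predictable}: it depends only on $\xi_1,\dots,\xi_{k-1}$. With the convention $0/0=0$, define
\[
\PT(X)=\EE\sum_k\ \sup_{\|g\|_2\le1}\frac{\ip g{v_k}^2}{\EE_{k-1}|\ip g{X-M_{k-1}}|}.
\]
Each term compares the squared step in a direction with the uncertainty that remains in that direction.

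\begin{definition}[Widths]
With suprema over all trees, and with $G$ standard Gaussian,
\[
\Theta=\sup_X\PT(X),\qquad \Lambda=\sup_X\EE\tr Q_X^{1/2},\qquad w=\EE\sup_{x\in\cX}\ip Gx,\qquad W=\min\{\Lambda,\ w\sqrt{\log 2d}\}.
\]
The width $\om$ of \cite{sakaue} is the supremum of $\EE\sup_{x\in\cX}\ip Zx$ over centered random vectors $Z$ with $\EE e^{|\ip uZ|}\le2$ for all unit vectors $u$.
\end{definition}

The two endpoints of a diameter show that $\Theta,\Lambda\ge D/2$ and $w\ge D/\sqrt{2\pi}$. The quantity $\EE\tr Q_X^{1/2}$ is a noncommutative Hardy norm in the sense of Pisier and Xu \cite{px}.

\subsection{A stability notion for regularizers}

For trees $X,Y$, let $X\vee Y$ be the tree whose first sign decides whether to run $X$ or $Y$ on the remaining signs. For a real function $\Psi$ on trees and a vector $g$, put
\begin{gather*}
J_\Psi=2\Psi(X\vee Y)-\Psi(X)-\Psi(Y),\\
\Delta=\ip g{\EE X-\EE Y},\qquad s=\EE|\ip g{Y-\EE X}|,\qquad \sigma=\EE|\ip g{X-\EE X}|.
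\end{gather*}
Note that $|\Delta|\le s$.

\begin{definition}[Stabilizer]
$\Psi$ is a stabilizer at level $\eta$ if $J_\Psi\ge\Delta-\eta s$ for all trees $X,Y$ and all $\|g\|_2\le1$.
\end{definition}

Think of $X$ as the current leader and $Y$ as the next one. The regularizer pays for any shift of the mean beyond an $\eta$ fraction of the spread. One-step differential stability \cite{ajlmt} controls the probability of every event. A stabilizer controls only the mean, one direction at a time.

\section{Upper bounds}\label{sec:upper}

We first show that a bounded stabilizer gives a first-order bound. We then construct stabilizers and remove the need to tune $\eta$.

\subsection{Key lemma}

\begin{algorithm}[ht]
\caption{Follow the regularized martingale}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a stabilizer $\Psi$ at level $\eta$ with values in $[0,A]$, where $A>0$
\STATE Set $F_1=-\Psi$
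\FOR{$t=1,2,\dots$}
\STATE Choose a tree $X_t$ with $F_t(X_t)\le\inf F_t+2^{-t}A$
\STATE Play $x_t=\EE X_t$ and observe $g_t$
\STATE Set $F_{t+1}(X)=F_t(X)+\EE\ip{g_t}{X-x_t}+\eta\,\EE|\ip{g_t}{X-x_t}|$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:key}
For arbitrary vectors with $\|g_t\|_2\le1$, every $T$ and every $u\in\cX$, Algorithm~\ref{alg} satisfies
\[
\sum_{t=1}^T\bigl(r_t(u)-\eta|r_t(u)|\bigr)\le2A .
\]
\end{lemma}
\begin{proof}
Fix a tree $Y$ and form $J_\Psi,\Delta,s$ from $(X_t,Y,g_t)$. Since $F_t+\Psi$ is linear in the law of the tree,
\[
2\inf F_t\le2F_t(X_t\vee Y)=F_t(X_t)+F_t(Y)-J_\Psi .
\]
Hence
\[
F_{t+1}(Y)=F_t(Y)-\Delta+\eta s\ge\inf F_t-2^{-t}A+J_\Psi-\Delta+\eta s\ge\inf F_t-2^{-t}A .
\]
As $\inf F_1\ge-A$, we get $\inf F_{T+1}\ge-2A$. Evaluate $F_{T+1}$ at the constant tree $u$ and use $\Psi\ge0$.
\end{proof}

Building a regularizer from martingales is an idea of Pisier \cite{pisier75}, brought to online learning by Srebro, Sridharan and Tewari \cite{sst11}. Their regularizers are functions of a point. Ours depend on the whole tree, so they can charge a shift relative to the spread.

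\subsection{Three regularizers}

Besides $\PT$ we use, for $\rho\in(0,\infty]$,
\[
\Pdet\rho(X)=\EE\int_0^\rho\log\det(I+Q_X/\tau^2)\,d\tau,\qquad \PG(X)=\sup\EE\ip GX .
\]
The last supremum is over couplings of the law of $X$ with a standard Gaussian $G$. Fix
\[
\lambda=\sqrt{6\log 2d}\ge2,\qquad \rho_0=De^{-\lambda^2/2}=D/(2d)^3 .
\]

\begin{lemma}\label{lem:regs}
Each of these regularizers satisfies $\Psi\ge0$ and $J_\Psi\ge0$. Moreover
\[
\Pdet\infty\le\pi\Lambda,\qquad \Pdet{\rho_0}\le3D/\sqrt d,\qquad \PG\le w,\qquad \PT\le\Theta .
\]
For a unit vector $g$ with $\Delta>0$, the following hold.
\begin{enumerate}[(a),itemsep=1pt]
\item If $s\le\rho$, then $J_{\Pdet\rho}\ge\Delta^2/(300s)$.
\item If $s>\rho_0$, then $J_{\PG}\ge\Delta^2/(48\lambda s)$.
\item If $s>\rho_0$ and $\sigma>12s$, then $J_{\PG}\ge\Delta/(2\lambda)$.
\item If $\sigma\le12s$, then $J_{\PT}\ge\Delta^2/(14s)$.
\end{enumerate}
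\end{lemma}

The regularizer $\PG$ is the counterpart of Gaussian objective perturbation. As in approximate differential privacy, its analysis has a rare bad event. Paying for that event in every round causes the factor $\sqrt{\log(BT)}$ in \cite{ajlmt}. Here the event matters only when $s\le\rho_0$, and part (a) covers those cases with a regularizer of small range.

\subsection{Online convex optimization}

The next lemma combines all levels $\eta$. It uses the gradient rescaling idea of \cite{sakaue} and the $(\mathcal A,\mathcal B)$-Prod update of Sani, Neu and Lazaric \cite{snl}.

\begin{lemma}\label{lem:tune}
Let $\eta_j=2^{-j}/24$ for $j\ge0$. Suppose that for each $j$ a deterministic algorithm guarantees $\sum_{t\le T}(r_t(u)-\eta_j|r_t(u)|)\le B_j$ for all $T\ge0$, all $u\in\cX$ and all $\|g_t\|_2\le1$. Then one deterministic algorithm guarantees, for all $j,T,u$,
\[
\sum_{t\le T}r_t(u)\le48\eta_jN_T(u)+4B_j+14D/\eta_j .
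\]
\end{lemma}

\begin{theorem}[First-order regret on every domain]\label{thm:main}
There is a deterministic subgradient algorithm, depending only on $\cX$ and $\beta$, that satisfies both of the following for every $T$ and every loss sequence:
\begin{align}
\Reg&\le C\bigl(\sqrt{\beta WL_T^*}+\beta W\bigr),\label{eq:main1}\\
\Reg&\le C\bigl(\sqrt{\beta\Theta L_T^*}+\beta w\sqrt{\log 2d}\bigr).\label{eq:main2}
\end{align}
For every $u\in\cX$, the same bounds hold for $\sum_tr_t(u)$ with $N_T(u)$ in place of $L_T^*$. Moreover $\Theta\lesssim W$.
\end{theorem}
\begin{proof}
For $\eta>0$ consider
\[
\Psi_1=\frac{75}\eta\Pdet\infty,\qquad
\Psi_2=\frac{75\Pdet{\rho_0}+12\lambda\PG}\eta,\qquad
\Psi_3=\frac{75\Pdet{\rho_0}+4\PT}\eta+2\lambda\PG .
\]
Each is a stabilizer at level $\eta$. Indeed, since $J_\Psi\ge0$ and $\Delta-\eta s$ is positively homogeneous in $g$, it suffices to treat unit $g$ with $\Delta>0$. For $\Psi_1$ use Lemma~\ref{lem:regs}(a), for $\Psi_2$ use (a) or (b), and for $\Psi_3$ use (a), (c) or (d). Case (c) gives $J_\Psi\ge\Delta$. Every other case gives $J_\Psi\ge\Delta^2/(4\eta s)\ge\Delta-\eta s$.

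At level $\eta_j$, run Algorithm~\ref{alg} with the stabilizer of smallest range. By Lemmas~\ref{lem:key} and~\ref{lem:regs}, and because $D\lesssim\min\{W,\Theta\}$, Lemma~\ref{lem:tune} gives
\[
\sum_tr_t(u)\lesssim\eta_jN_T(u)+\min\{W/\eta_j,\ \Theta/\eta_j+\lambda w\}\qquad\text{for all }j .
\]
For $A>0$ and $N\ge0$, the largest $\eta_j\le\sqrt{A/N}$ satisfies $\eta_jN+A/\eta_j\le3\sqrt{AN}+24A$. Together with \eqref{eq:lin}, this proves \eqref{eq:main1}. Theorem~\ref{thm:exact}, whose proof is independent of this one, then yields $\Theta\lesssim W\le\lambda w$. Taking $A=\Theta$ now proves \eqref{eq:main2}.
\end{proof}

\begin{proposition}[Comparison with earlier widths]\label{prop:compare}
For every domain, $W\le\Lambda\le\min\{3\om,\ D\sqrt d\}$.
\end{proposition}

Thus \eqref{eq:main1} implies the regret bound of \cite[Theorem 1]{sakaue}, with the same feedback and the same adaptivity. Compared with \cite{ajlmt}, it has no condition on Hessians and no dependence on $\gamma$, $B$ or $T$.

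The case $N_T(u)=0$ is the cutting-plane game behind online inverse optimization. On the ball its value $\asymp\sqrt d$ is attained in polynomial time by Gupta et al.\ \cite{gupta}, following the $O(\sqrt d)$ bound for inverse optimization in \cite{sakaueMMW} and the trace-power potential of Cai et al.\ \cite{cai}. The Gaussian width has appeared in related bounds before, at the price of a factor $\sqrt{\log T}$. It does so in nested convex body chasing \cite{bklls}, and it can be extracted from the proof in \cite{ajlmt} under the Hessian assumptions made there. Dimension-free bounds are known for narrower classes, such as losses that are smooth and nonnegative on all of $\RR^d$ \cite{sst10} and linear losses on the ball \cite{mayo}.

\section{Lower bounds}\label{sec:lower}

\subsection{The leading coefficient}

\begin{theorem}[Optimality of $\Theta$]\label{thm:exact}
Suppose a deterministic subgradient algorithm on $\cX$ guarantees $\Reg\le\sqrt{AL_T^*}+B$ for all $T$ and all loss sequences, with finite constants $A$ and $B$. Then $A\ge\beta\Theta/8$.
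\end{theorem}

So the leading term of \eqref{eq:main2} cannot be improved on any domain, however large an additive constant is allowed. This is not special to Euclidean geometry.

\begin{corollary}[Arbitrary norms]\label{cor:norms}
Let the losses be $\beta$-Lipschitz for a norm $\|\cdot\|$, with $\|g_t\|_*\le\beta$. Let $D'$ be the diameter of $\cX$ in this norm, and define $\Theta'$ as $\Theta$ with $\|g\|_*\le1$ in place of $\|g\|_2\le1$. Some deterministic subgradient algorithm has
\[
\Reg\le C\bigl(\sqrt{\beta\Theta'L_T^*}+\beta D'd\sqrt{\log 2d}\bigr),
\]
and Theorem~\ref{thm:exact} holds with $\Theta'$.
\end{corollary}

\subsection{Randomized full-information algorithms}

We now turn to the protocol of \cite{ajlmt}. Let $\mathcal R(L)$ be the supremum over $T$ of the minimax expected regret of randomized full-information algorithms, against oblivious sequences with $L_T^*\le L$. The learner may know $T$ and $L$. Let
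\[
V=\max_{1\le k\le d}\ \max_{\dim E=k}\ k\,\vol_k(P_E\cX)^{1/k},
\]
where $P_E$ is the orthogonal projection onto the subspace $E$.

\begin{theorem}[Near-optimality on every domain]\label{thm:volume}
For every $\cX$ and $L\ge0$,
\[
\sqrt{\beta VL}+\beta V\ \lesssim\ \mathcal R(L)\ \lesssim\ \sqrt{\beta WL}+\beta W,
\]
and
\[
\frac{w}{\log^2 2d}\ \lesssim\ V\ \lesssim\ \Theta\ \lesssim\ W\ \le\ w\sqrt{\log 2d}.
\]
\end{theorem}

The Gaussian width therefore determines $\mathcal R(L)$ up to a polylogarithmic factor in $d$, uniformly in $L$. The factor $\sqrt{\log 2d}$ cannot be reduced in general. The simplex has $w\asymp\sqrt{\log d}$, while its optimal width is $\log d$ \cite{sakaue}.

\begin{corollary}[Schatten balls]\label{cor:schatten}
Let $\cX$ be the unit ball of the Schatten $p$-norm on $m\times m$ matrices, $1\le p\le2$, and let the losses be $1$-Lipschitz in the Frobenius norm. Then $\om\asymp m$, whereas
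\[
m^{3/2-1/p}\ \lesssim\ V\ \lesssim\ W\ \lesssim\ m^{3/2-1/p}\min\Bigl\{\frac1{p-1},\ \sqrt{\log 2m}\Bigr\}.
\]
In particular, for fixed $p>1$, $\mathcal R(L)$ is of order $\sqrt{m^{3/2-1/p}L}+m^{3/2-1/p}$.
\end{corollary}

On the nuclear norm ball, where $d=m^2$, the width drops from $d^{1/2}$ to $O(d^{1/4}\sqrt{\log 2d})$.

Two questions remain open. We do not know whether $\mathcal R(L)\asymp\sqrt{\beta\Theta L}+\beta\Theta$ on every domain; our results give this only up to polylogarithmic factors in $d$. We also do not know whether Theorem~\ref{thm:main} can be achieved in polynomial time.

\appendix

\section{Proofs for Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:regs}}

\paragraph{The determinant regularizer.}
Since $\int_0^\infty\log(1+a/\tau^2)\,d\tau=\pi\sqrt a$, we have $\Pdet\infty(X)=\pi\EE\tr Q_X^{1/2}\le\pi\Lambda$. Also $\EE\tr Q_X=\EE\|X-\EE X\|_2^2\le D^2$. Jensen's inequality and $\log(1+a)\le4a^{1/4}$ give
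\[
\Pdet{\rho_0}\le\int_0^{\rho_0}d\log\Bigl(1+\frac{D^2}{d\tau^2}\Bigr)d\tau\le8d^{3/4}\sqrt{D\rho_0}\le\frac{3D}{\sqrt d}.
\]
Let $v=(\EE X-\EE Y)/2$. On the two branches, $Q_{X\vee Y}$ equals $Q_X+vv^\top$ and $Q_Y+vv^\top$. By the matrix determinant lemma,
\[
J_{\Pdet\rho}=\EE\int_0^\rho\Bigl[\log\bigl(1+v^\top(Q_X+\tau^2I)^{-1}v\bigr)+\log\bigl(1+v^\top(Q_Y+\tau^2I)^{-1}v\bigr)\Bigr]d\tau\ge0 .
\]

Burkholder's weak-type inequality \cite{burk} states that a real martingale $(f_k)_{k\le n}$ satisfies $\PP(\sum_k(f_k-f_{k-1})^2>a^2)\le3\EE|f_n|/a$ for all $a>0$. Applied to $f_k=\EE_k\ip g{Y-\EE X}$, it shows that $g^\top Q_Yg\le36s^2$ with probability at least $1/2$. On this event, for $\tau\le s$, Cauchy--Schwarz gives
\[
v^\top(Q_Y+\tau^2I)^{-1}v\ge\frac{\ip gv^2}{g^\top Q_Yg+\tau^2}\ge\frac{\Delta^2}{148s^2}.
\]
If $s\le\rho$, integrate over $\tau\le s$ and use $\log(1+a)\ge a/(1+a)$ and $\Delta\le s$. This yields $J_{\Pdet\rho}\ge\frac s2\cdot\frac{\Delta^2}{149s^2}$, which proves (a).

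\paragraph{The Gaussian regularizer.}
The independent coupling gives $\PG\ge0$, and $\PG\le w$ is immediate. Take any couplings $(X,G)$ and $(Y,G')$. Their equal mixture is a coupling for $X\vee Y$, so $J_{\PG}\ge0$. We improve the mixture by moving the same Gaussian mass in opposite directions on the two branches. This is a detailed-balance construction; related Gaussian-preserving moves appear in \cite{lss}.

Assume $s>\rho_0$. Let $\varphi$ be the standard Gaussian density and let $0<c\le1/(2\lambda)$. Put
\[
R=\ip g{X-\EE X},\qquad R'=\ip g{Y-\EE X},\qquad \mathcal E=\{z:\varphi(z)\le2\varphi(z+cg)\}.
\]
The set $\mathcal E$ contains $\{\ip gz\le1/(2c)\}$. The Gaussian tail bound $\PP(\ip gG>a)\le e^{-a^2/2}/(a\sqrt{2\pi})$ gives $\PP(G\notin\mathcal E)\le ce^{-\lambda^2/2}$. As $|R|\le D$,
\begin{equation}\label{eq:tail}
\EE\bigl[|R|\,1\{G\notin\mathcal E\}\bigr]\le c\rho_0\le cs .
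\end{equation}

Fix a function $q:\cX\to[0,1]$. On the first branch, replace $G$ by $G+cg$ with probability $p=\frac12q(X)1\{G\in\mathcal E\}$. The mass that leaves $z$ has density $f(z)=\EE[p\mid G=z]\varphi(z)$, which is at most $\varphi(z+cg)$. On the second branch, replace $G'$ by $G'-cg$ with probability $p'=f(G'-cg)/\varphi(G')\le1$. The new densities are
\[
\varphi(z)-f(z)+f(z-cg)\qquad\text{and}\qquad\varphi(z)-f(z-cg)+f(z).
\]
Their average is $\varphi$, so we still have a coupling for $X\vee Y$. Since $\EE p=\EE p'$, twice its value exceeds $\EE\ip GX+\EE\ip{G'}Y$ by
\begin{equation}\label{eq:flux}
c\bigl(\EE[pR]-\EE[p'R']\bigr).
\end{equation}
Any lower bound on \eqref{eq:flux} that is uniform over the initial couplings is thus a lower bound on $J_{\PG}$.

For (b), take $q\equiv1$. Since $\EE R=0$, \eqref{eq:tail} gives $\EE[pR]\ge-cs/2$. Put $y=\ip g{G'}$ and $a=cy-c^2/2$. Then $p'=\frac12e^a1\{a\le\log2\}$, so $|p'-\frac12|\le|a|$. Also
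\[
\EE|yR'|\le\lambda s+D\,\EE[|y|-\lambda]_+\le\lambda s+\rho_0\le(\lambda+1)s .
\]
As $\EE R'=-\Delta$, we get $\EE[p'R']\le-\Delta/2+c(\lambda+1+c/2)s$. Hence \eqref{eq:flux} is at least $c\Delta/2-3\lambda c^2s$. The choice $c=\Delta/(12\lambda s)$ is admissible and proves (b).

For (c), take $q(X)=1\{R>0\}$ and $c=1/(2\lambda)$. Since $\EE[R]_+=\sigma/2$, \eqref{eq:tail} gives $\EE[pR]\ge\sigma/4-s$. Also $\EE[p'R']\le s$. If $\sigma>12s$, then \eqref{eq:flux} is at least $cs\ge\Delta/(2\lambda)$.

\paragraph{The regularizer $\PT$.}
Here $J_{\PT}$ is twice the first term of $\PT(X\vee Y)$, so it is nonnegative. In direction $g$, that term has numerator $\Delta^2/4$ and denominator at most $(\sigma+s+\Delta)/2$. If $\sigma\le12s$, the denominator is at most $7s$, which proves (d). \qed

\subsection{Proof of Lemma~\ref{lem:tune}}

We suppress the round index. Level $j$ wakes in round $2^j$. It runs the $j$th algorithm, whose prediction is $x^j$. It also keeps a weight $\kappa^j$, initially $1$, and sets $p^j=\kappa^j/(1+\kappa^j)$. For all sleeping levels let $y^j$ be one fixed point of $\cX$. For awake levels define, by downward recursion,
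\[
y^j=p^jx^j+(1-p^j)y^{j+1}.
\]
Play $y^0$. After seeing $g$, each awake level computes
\[
\delta^j=\ip g{x^j-y^{j+1}},\qquad a^j=\frac{\eta_j}{4D}\bigl(\delta^j+6\eta_j|\delta^j|\bigr).
\]
It multiplies $\kappa^j$ by $1-a^j$ and passes the vector $\frac12(1+10\eta_j\sgn\delta^j)g$, of norm at most one, to its algorithm.

Fix a level and drop its index. Until \eqref{eq:t3}, sums run over its awake rounds. Note that $|a|\le\eta|\delta|/(2D)\le1/2$.

The quantity $\log(1+\kappa)$ starts at $\log2$, stays positive, and changes by $\log(1-pa)\le-pa$. Hence
\begin{equation}\label{eq:t1}
\sum p\bigl(\delta+6\eta|\delta|\bigr)\le3D/\eta .
\end{equation}
The quantity $\log p$ starts at $-\log2$, stays negative, and changes by
\[
\log(1-a)-\log(1-pa)=-\int_p^1\frac{a\,d\theta}{1-\theta a}\ge-(1-p)(a+2a^2).
\]
With $\delta'=(1-p)\delta=\ip g{x^j-y^j}$, this gives
\begin{equation}\label{eq:t2}
-\sum\bigl(\delta'+8\eta|\delta'|\bigr)\le3D/\eta .
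\end{equation}
Let $z=\ip g{y^j-u}$. The guarantee of the $j$th algorithm implies
\[
\sum(1+10\eta\sgn\delta')(z+\delta')\le2\eta\sum|z+\delta'|+2B_j ,
\]
and therefore $\sum(z+\delta'+8\eta|\delta'|)\le12\eta\sum|z|+2B_j$. Add \eqref{eq:t2}. The level sleeps for at most $1/\eta$ rounds, each with $z\le D$. So, summing over all rounds,
\begin{equation}\label{eq:t3}
\sum z\le12\eta_j\sum|z|+2B_j+4D/\eta_j .
\end{equation}

Finally let $e=\ip g{y^0-y^j}$, which is the sum of $p^i\delta^i$ over awake levels $i<j$. These levels have $6\eta_i\ge12\eta_j$. Summing \eqref{eq:t1} over them gives $\sum(e+12\eta_j|e|)\le3D/\eta_j$. Since $r=z+e$ and $|z|\le|r|+|e|$, adding \eqref{eq:t3} yields
\[
\sum r\le12\eta_j\sum|r|+2B_j+7D/\eta_j .
\]
The lemma follows from $\sum|r|=\sum r+2N_T(u)$ and $12\eta_j\le1/2$. \qed

\subsection{Proof of Proposition~\ref{prop:compare}}

Fix a tree $X$ and write $Q=Q_X$. First, $\EE\tr Q^{1/2}\le\sqrt{d\,\EE\tr Q}\le D\sqrt d$.

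The other bound follows the classical duality between $H^1$ and BMO martingales \cite{garsia}. For any predictable vectors $b_k$, orthogonality of martingale differences gives
\begin{equation}\label{eq:dual}
\EE\ip ZX=\EE\sum_k\ip{b_k}{v_k},\qquad\text{where } Z=\sum_k\xi_kb_k .
\end{equation}
Take $b_k=\EE_{k-1}[Q^{-1/2}v_k]$, with the inverse taken on the range of $Q$. Then $\EE Z=0$ and $\EE\ip ZX=\EE\tr Q^{1/2}$.

Fix a unit vector $u$, and put $\alpha_k=\ip u{b_k}^2$ and $S=\sum_k\alpha_k$. On every path $\sum_k\ip u{Q^{-1/2}v_k}^2\le1$. By Jensen's inequality, $\EE_{j-1}\sum_{k\ge j}\alpha_k\le1$ for all $j$. Summing out the largest index repeatedly gives
\[
\EE S^i\le i!\,\EE\sum_{k_1\le\dots\le k_i}\alpha_{k_1}\cdots\alpha_{k_i}\le i!,
\]
so $\EE e^{S/2}\le2$. The exponential supermartingale gives $\EE e^{\pm\ip uZ-S/2}\le1$. By Cauchy--Schwarz, $\EE e^{\pm\ip uZ/2}\le\sqrt2$. Hence $\EE e^{|\ip uZ|/3}\le(2\sqrt2)^{2/3}=2$. Thus $Z/3$ is admissible in the definition of $\om$, and $\EE\tr Q^{1/2}\le3\om$. \qed

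\section{Proofs for Section~\ref{sec:lower}}

Both lower bounds descend a tree by majority votes, as in \cite{bps}. We use Khintchine's inequality: a sum $S$ of $n$ independent uniform signs has $\EE|S|\ge\sqrt{n/2}$.

\subsection{Proof of Theorem~\ref{thm:exact}}

Feed the algorithm any vectors with $\|g_t\|_2\le1$, and afterwards pick any $u\in\cX$. The losses
\[
\ell_t(x)=\bigl[\ip{g_t}{x-x_t}+[r_t(u)]_+\bigr]_+
\]
satisfy $g_t\in\partial\ell_t(x_t)$, so they produce the same run. They have $\ell_t(x_t)=[r_t(u)]_+$ and $\ell_t(u)=[-r_t(u)]_+$. Hence $\sum_tr_t(u)\le\sqrt{AN_T(u)}+B$. For every $\eta\in(0,1)$, this implies
\begin{equation}\label{eq:offset}
\sum_t\bigl(r_t(u)-\eta|r_t(u)|\bigr)\le\frac A{4\eta}+B .
\end{equation}

Fix a tree $X$ of depth $n$ and predictable vectors $h_k$ with $\|h_k\|_2\le1$. Choose their signs so that $a_k=\ip{h_k}{v_k}\ge0$. Let
\[
U_k=\ip{h_k}{X-M_{k-1}},\qquad s_k=\EE_{k-1}|U_k|\in[a_k,D].
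\]
Let $n_k$ be the least positive odd integer that is at least $a_k^2/(128\eta^2s_k^2)$.

The game has $n$ stages. Stage $k$ has $n_k$ rounds and uses fresh uniform signs $\zeta_1,\dots,\zeta_{n_k}$, whose majority defines $\xi_k$. The $\xi_k$ are then independent and uniform. In the $i$th round of stage $k$, let $y=\ip{h_k}{x_t-M_{k-1}}$ and return
\[
g_t=\begin{cases}-\zeta_ih_k&\text{if }|y|\le2s_k,\\ \sgn(y)h_k&\text{otherwise.}\end{cases}
\]
The comparator is $u=X(\xi_1,\dots,\xi_n)$.

Let $\EE'$ denote expectation given the signs $\zeta$ of all earlier rounds, and let $\iota_i=\EE'[\zeta_i\xi_k]\le1$. Given all signs through the end of stage $k$, the variable $U_k$ has mean $\xi_ka_k$ and absolute mean at most $2s_k$. Therefore
\[
|\EE'U_k|\le a_k,\qquad \EE'|U_k|\le2s_k,\qquad \EE'[\zeta_iU_k]=\iota_ia_k .
\]
If $|y|\le2s_k$, then $r_t=\zeta_i(U_k-y)$, so $\EE'[r_t-\eta|r_t|]\ge\iota_ia_k-4\eta s_k$. Otherwise $r_t=|y|-\sgn(y)U_k$, and
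\[
\EE'[r_t-\eta|r_t|]\ge(1-\eta)|y|-a_k-2\eta s_k\ge s_k-4\eta s_k\ge\iota_ia_k-4\eta s_k .
\]
Given the earlier stages, $\sum_i\iota_i$ has mean $\EE|\sum_i\zeta_i|\ge\sqrt{n_k/2}$. Take expectations in \eqref{eq:offset} and multiply by $\eta$:
\[
\frac A4+\eta B\ge\EE\sum_k\bigl(\eta a_k\sqrt{n_k/2}-4\eta^2s_kn_k\bigr)\ge\frac1{32}\,\EE\sum_k\frac{a_k^2}{s_k}-8\eta^2nD .
\]
Let $\eta\to0$, and then take the supremum over $(h_k)$ and $X$. \qed

\subsection{Proof of Corollary~\ref{cor:norms}}

The proof of Theorem~\ref{thm:exact} uses no property of the Euclidean norm, so it applies to $\Theta'$.

For the upper bound, John's theorem provides coordinates in which $\|g\|_2\le\|g\|_*\le\sqrt d\|g\|_2$. In these coordinates
\[
D/\sqrt d\le D'\le2\Theta',\qquad w\le dD',\qquad \Theta'\le\Theta\lesssim dD' .
\]
Define $\Psi_3$ as in the proof of Theorem~\ref{thm:main}, with the supremum in $\PT$ taken over $\|g\|_*\le1$. For such a $g$ with $\Delta>0$, split into cases according to the unit vector $g/\|g\|_2$. The conclusions of Lemma~\ref{lem:regs}(a) and (c) pass to $g$ by homogeneity. The proof of (d) applies to $g$ directly. So $\Psi_3$ is a stabilizer for these gradients, with range $\lesssim\Theta'/\eta+\lambda dD'$.

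The proof of Lemma~\ref{lem:key} is unchanged. The proof of Lemma~\ref{lem:tune} works with $D'$ in place of $D$, since it uses only the bound $|\ip g{x-y}|\le D'$ and rescalings of $g$ by factors in $[0,1]$. Optimize over $\eta_j$ as before. \qed

\subsection{Proof of Theorem~\ref{thm:volume}}

\paragraph{Slices.}
Let $K\subset\RR^k$ be a convex body, and let $f(y)=\vol_{k-1}(K\cap\{x_1=y\})$, where a point has $\vol_0=1$. By Brunn--Minkowski, $f$ is log-concave. Let $f^*=\max f$, and let $a$ be the length of the closed interval $I=\{f\ge f^*/e\}$. By log-concavity, $\{f\ge e^{-\theta}f^*\}$ has length at most $a\max\{1,\theta\}$. Hence
\[
\vol_kK\le f^*a\int_0^\infty e^{-\theta}\max\{1,\theta\}\,d\theta=(1+1/e)f^*a .
\]
So every slice at a level in $I$ has volume at least $\vol_k(K)/(4a)$.

Start from $K=P_E\cX$, with $E$ attaining $V$, and fix an orthonormal basis $e_1,\dots,e_k$ of $E$. Slice along each coordinate in turn. Whichever levels we choose in the successive intervals $I_i$, their lengths satisfy $\prod_i4a_i\ge\vol_kK$. By the AM--GM inequality, $\sum_ia_i\ge U:=V/4$.

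\paragraph{The adversary.}
Let $n=2\lfloor L/U\rfloor+1$. In stage $i$, choose $y^\pm\in I_i$ at distance $b_i=\min\{a_i,\ U-\sum_{j<i}b_j\}$. Then $\sum_ib_i=U$ on every path. Present $n$ losses $|\ip{e_i}x-y^\zeta|$ with independent uniform signs $\zeta$, and continue in the slice at the majority level. This random sequence does not depend on the learner.

The learner's expected total loss is at least $nU/2$. Let $S_i$ be the sum of the signs in stage $i$. A point of $\cX$ that projects to the final slice has loss
\[
\sum_ib_i\,\frac{n-|S_i|}2\le\frac{(n-1)U}2\le L .
\]
Since $b_i$ is determined before stage $i$, the expected regret is at least $U\sqrt{n/8}$. As $n\ge\max\{1,L/U\}$, this proves the lower bound on $\mathcal R(L)$. The upper bound is \eqref{eq:main1}.

\paragraph{The widths.}
Comparing this lower bound with \eqref{eq:main2} as $L\to\infty$ gives $V\lesssim\Theta$. Theorem~\ref{thm:main} gives $\Theta\lesssim W$.

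We use the Milman--Pisier theorem \cite{mp}, in the form given in \cite{emilman} and combined with Pisier's logarithmic bound on the Rademacher projection. It states that every origin-symmetric convex body $K\subset\RR^d$ satisfies
\[
\EE\sup_{x\in K}\ip Gx\lesssim\sum_{k=1}^d\log(1+k)\max_{\dim E=k}\vol_k(P_EK)^{1/k}.
\]
Apply it to $K=\cX-\cX$ within its span. The Rogers--Shephard inequality gives $\vol_k(P_EK)\le4^k\vol_k(P_E\cX)$. Hence $w\lesssim V\sum_{k\le d}\log(1+k)/k\lesssim V\log^22d$. \qed

\subsection{Proof of Corollary~\ref{cor:schatten}}

Let $d=m^2$ and $1/p+1/q=1$.

\paragraph{The width $\om$.}
Let $Z=GG'^\top$ for independent standard Gaussians $G,G'\in\RR^m$. If $u$ has unit Frobenius norm and singular values $u_i$, then
\[
\EE e^{\pm\ip uZ/2}=\prod_i(1-u_i^2/4)^{-1/2}\le\sqrt2 .
\]
As in the proof of Proposition~\ref{prop:compare}, $Z/3$ is admissible for $\om$. The domain contains all rank-one matrices of norm one, so $3\om\ge\EE[\|G\|_2\|G'\|_2]\gtrsim m$. Conversely, $\cX$ lies in the Frobenius unit ball, and the entries of any admissible vector have bounded variance. Thus $\om\lesssim m$.

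\paragraph{The widths $V$ and $w$.}
The domain contains the Frobenius ball of radius $m^{1/2-1/p}$. Taking $k=d$ gives $V\gtrsim m^{3/2-1/p}$. A Gaussian matrix has expected operator norm at most $2\sqrt m$, so $w\le2m^{1/2+1/q}=2m^{3/2-1/p}$.

\paragraph{The width $\Lambda$, for $p>1$.}
Fix a tree $X$ and $\tau>0$, and let $H(\tau)=\EE\log\det(I+Q_X/\tau^2)$. Viewing matrices as vectors in $\RR^d$, define the predictable quantities
\[
A_k=\tau^2I+\sum_{j\le k}v_jv_j^\top,\qquad \alpha_k=v_k^\top A_{k-1}^{-1}v_k,\qquad b_k=\frac{\tau A_{k-1}^{-1}v_k}{\sqrt{1+\alpha_k}},
\]
and let $Z=\sum_k\xi_kb_k$. By the Sherman--Morrison formula,
\[
\sum_kb_kb_k^\top=I-\tau^2(\tau^2I+Q_X)^{-1}\preceq I .
\]
Taking traces and using $a/(1+a)\le\log(1+a)$ gives $\EE\|Z\|_F^2\le H(\tau)$. The exponential supermartingale gives $\EE e^{\ip uZ}\le e^{\|u\|_F^2/2}$ for all $u$. A $1/4$-net of the sphere in $\RR^m$ with at most $9^m$ points then yields $\EE\|Z\|_{\mathrm{op}}\le6\sqrt m$.

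We have $H(\tau)=\EE\sum_k\log(1+\alpha_k)$ and $\log(1+a)\le a/\sqrt{1+a}$. By \eqref{eq:dual} and H\"older's inequality,
\[
\tau H(\tau)\le\EE\ip ZX\le\EE\|Z\|_{S_q}\le\EE\bigl[\|Z\|_{\mathrm{op}}^{1-2/q}\|Z\|_F^{2/q}\bigr]\le(6\sqrt m)^{1-2/q}H(\tau)^{1/q}.
\]
With $\tau_*=m^{-1/2-1/p}$, this gives $H(\tau)\le36d(\tau_*/\tau)^p$. For $\tau\le\tau_*$ we also have $H(\tau)\le H(\tau_*)+2d\log(\tau_*/\tau)$. Therefore
\[
\pi\,\EE\tr Q_X^{1/2}=\int_0^\infty H(\tau)\,d\tau\le\Bigl(38+\frac{36}{p-1}\Bigr)m^2\tau_*\lesssim\frac{m^{3/2-1/p}}{p-1}.
\]
The remaining claims follow from Theorem~\ref{thm:volume}. \qed

\end{document}
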